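\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\play}{\mathcal{K}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\dkl}{D_{\textup{KL}}}
\DeclareMathOperator{\ex}{\mathbf{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Exponential Convergence for\\Replicator Learning in Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Mertikopoulos, Belmega, Moustakas and Lasaulce states that, almost surely, replicator learning in a parallel multiple access channel converges exponentially fast to a unique equilibrium. We give a short, self-contained proof. Varying one channel gain at a time shows that the equilibrium is unique and nondegenerate. Two applications of $e^{u}\geq1+u$ then give an entropy estimate which holds along the whole orbit and yields an explicit exponent.

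The same estimate covers general games with a star-convex potential. At that level of generality, the rate originally claimed can fail. We prove it for exactly those twice continuously differentiable potentials for which it is true.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{W}{hen} several transmitters share a set of orthogonal channels without a central controller, each must learn how to divide its power from local feedback. Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML12} proposed to do this with the replicator dynamics. Their main convergence theorem \cite[Thm.~3]{MBML12} says that, for almost all channel gains, \emph{a})~the equilibrium is unique; \emph{b})~it attracts every interior orbit; and \emph{c})~the Kullback--Leibler divergence $H$ from equilibrium decays exponentially from time zero. Our purpose is to prove this theorem, as stated, by a shorter route.

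In the original argument, uniqueness comes from the companion paper \cite{MBML11}, which represents equilibria by multigraphs, shows that these are forests, and counts dimensions (cycles play a similar role for Fisher markets \cite{KLN23}). The rate comes from a general statement on star-convex potentials \cite[Thm.~6]{MBML12}, proved through three lemmas. These compare $H$ with a polynomial along each ray from the equilibrium, locate the point where the two cross, and optimize over all rays.

The exponent obtained in this way is positive only if two constants are: a payoff gap and a curvature bound. Star-convexity guarantees neither, and in fact the rate in \cite[Thm.~6]{MBML12} is false without a further hypothesis (Remarks~\ref{rem:threshold} and~\ref{rem:quartic}). The slowdown caused by a vanishing gap is known for entropic mirror descent \cite[Ex.~3.2]{AIMM22}. A complete proof for the channel game must therefore also show that its equilibrium is almost surely nondegenerate.

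Other routes to an exponential rate have to control the orbit's position first. Linearizing at a regular evolutionarily stable state, as in \cite{TJ78}, gives a local rate. The criterion of \cite[Prop.~4.9]{ABB04} assumes that the potential dominates the divergence near the solution; for linear potentials, \cite{MCM24} verifies such a bound after a waiting time. The estimate closest to ours appears in the study of zero-sum games \cite[Lemmas~16 and~19]{WLZL21}, where a $\chi^{2}$ bound on $H$ is combined with a separate lower bound on the coordinates of the iterates.

We keep the classical entropy Lyapunov function \cite{HSS79}. From \cite{MBML12} we keep the plan of treating used and unused channels separately and finishing with Gr\"onwall's inequality. The two substantial steps are replaced as follows.

First, if all gains but one are fixed, at most one value of the remaining gain makes its link both unused and optimal. This single observation gives the payoff gap, the curvature bound and uniqueness (Theorem~\ref{thm:regular}). It is modeled on the threshold argument in the isolation lemma \cite{MVV87}; the genericity of nondegenerate optima is itself a classical theme \cite{SR79}.

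Second, we let $H$ appear on \emph{both} sides of its upper estimate (Lemma~\ref{lem:entropy}). The estimate then reduces to a one-line scalar inequality and holds wherever $H$ is finite, so no localization is needed.

The proof of the main theorem (Theorem~\ref{thm:static}) consists of Theorem~\ref{thm:regular} and Appendix~\ref{apx:speed}, and uses no result of \cite{MBML12} or \cite{MBML11}. Appendix~\ref{apx:necessity} is not needed for it. It shows that our nondegeneracy condition is necessary, so that no true case of \cite[Thm.~6]{MBML12} has been lost.

\paragraph*{Notational Conventions}
A \emph{link} is a pair $i=(k,\alpha)$ consisting of a user and a channel available to that user, and $Q$ is the number of links. The Euclidean norm is $\|\cdot\|$. Given a reference profile $q$, we write
\[
S=\{i:q_{i}>0\},\quad q_{0}=\min_{i\in S}q_{i},\quad |z|_{\perp}=\sum_{i\notin S}|z_{i}|.
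\]

\section{System Model}
\label{sec:model}

The model is that of \cite{MBML12}. Each user $k$ in a finite set $\play$ divides a power budget $P_{k}>0$ among a finite set $\act_{k}$ of at least two channels. The power profiles and their directions of motion form the sets
\begin{align*}
\Delta&=\bigl\{p\in[0,\infty)^{Q}:\textstyle\sum_{\alpha}p_{k\alpha}=P_{k}\text{ for all }k\bigr\},\\
Z&=\bigl\{z\in\R^{Q}:\textstyle\sum_{\alpha}z_{k\alpha}=0\text{ for all }k\bigr\}.
\end{align*}
We put $P=\sum_{k}P_{k}$.

\subsection{Static Channels}

Channel $\alpha$ has bandwidth $b_{\alpha}>0$ and noise power $\sigma_{\alpha}^{2}>0$, and link $i$ has gain $g_{i}\geq0$. The total power received on $\alpha$ is
\[
s_{\alpha}(p)=\sigma_{\alpha}^{2}+(Gp)_{\alpha},\qquad (Gp)_{\alpha}=\textstyle\sum_{k}g_{k\alpha}p_{k\alpha}.
\]
In the \emph{static game} $\game$, the payoff of user $k$ is the rate
\[
u_{k}(p)=\sum_{\alpha\in\act_{k}}b_{\alpha}\log\frac{s_{\alpha}(p)}{s_{\alpha}(p)-g_{k\alpha}p_{k\alpha}}.
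\]
The denominators do not depend on $p_{k}$. Hence $u_{k}$ is concave in $p_{k}$, and the marginal utilities
\begin{equation}
\label{eq:marginal}
v_{k\alpha}(p)=\frac{\partial u_{k}}{\partial p_{k\alpha}}=\frac{b_{\alpha}g_{k\alpha}}{s_{\alpha}(p)}
\end{equation}
satisfy $v=-\nabla\Phi$ for the convex potential
\[
\Phi(p)=-\textstyle\sum_{\alpha}b_{\alpha}\log\bigl(s_{\alpha}(p)/\sigma_{\alpha}^{2}\bigr).
\]

The gains are random, with a \emph{continuous law}. By this we mean only that the conditional law of each gain, given the others, has no atoms. This includes independent nonatomic gains, as well as correlated gains with a joint density.

\subsection{Fading Channels}

Under fast fading, users play the \emph{ergodic game} $\overline\game$, with payoffs $\ex[u_{k}]$, potential $\overline\Phi=\ex[\Phi]$ and marginal utilities $\overline v=\ex[v]$. Here we take the gains to have a continuous law and finite second moments, as they do under Rayleigh fading. By dominated convergence, $\overline\Phi$ is $C^{2}$ up to the boundary of $\Delta$ and $\overline v=-\nabla\overline\Phi$.

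\section{Equilibrium Analysis}
\label{sec:equilibrium}

Let $F$ be a potential on $\Delta$ and let $v=-\nabla F$. The \emph{gap} of a link at $q\in\Delta$ is
\[
\mu_{k\alpha}(q)=\max\nolimits_{\beta}v_{k\beta}(q)-v_{k\alpha}(q)\geq0.
\]
Every minimizer $q$ of $F$ satisfies the first-order condition
\begin{equation}
\label{eq:KKT}
\mu_{i}(q)=0\quad\text{whenever }q_{i}>0.
\end{equation}
In $\game$ and $\overline\game$, the potential is convex and each payoff is concave in the user's own powers, so \eqref{eq:KKT} characterizes both the minimizers of the potential and the Nash equilibria. In particular, equilibria exist.

\begin{definition}
A minimizer $q$ of $F$ is \emph{quasi-strict} if there is $m>0$ with $\mu_{i}(q)\geq m$ for all $i\notin S$. It is \emph{regular} if, in addition, there is $r>0$ with
\begin{equation}
\label{eq:growth}
F(p)-F(q)\geq r\|p-q\|^{2}\quad\text{for all }p\in\Delta.
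\end{equation}
\end{definition}

Each user spends the same total power in every profile. At a quasi-strict $q$, condition \eqref{eq:KKT} therefore gives
\begin{equation}
\label{eq:gap}
\langle\nabla F(q),p-q\rangle=\textstyle\sum_{i}\mu_{i}(q)\,p_{i}\geq m|p|_{\perp}
\quad\text{for all }p\in\Delta.
\end{equation}

\subsection{Static Channels}

\begin{theorem}
\label{thm:regular}
Almost surely, $\game$ has exactly one Nash equilibrium, and this equilibrium is regular.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: all equilibria are quasi-strict.}
For a link $i=(k,\alpha)$, let $B_{i}$ be the set of gain vectors for which some equilibrium has $q_{i}=\mu_{i}(q)=0$. This set is closed, because $\Delta$ is compact and the gaps are continuous in $(g,q)$.

Suppose that $g,g'\in B_{i}$ agree outside coordinate $i$, and let $q,q'$ be the corresponding equilibria. On the face $\{p_{i}=0\}$ the two games have the same potential, and both $q$ and $q'$ minimize it. As $\Phi$ is strictly convex in the received powers, $s(q)=s(q')$. Since user $k$ transmits on some channel other than $\alpha$, the condition $\mu_{i}(q)=0$ reads
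\[
\frac{b_{\alpha}g_{i}}{s_{\alpha}(q)}=\max_{\beta\neq\alpha}\frac{b_{\beta}g_{k\beta}}{s_{\beta}(q)}.
\]
The same equation holds for $g_{i}'$, so $g_{i}=g_{i}'$. Conditioning on the other gains now shows that $B_{i}$ has probability zero. From here on, fix $g\notin\bigcup_{i}B_{i}$ and an equilibrium $q$.

\emph{Step 2: quadratic growth.}
Suppose that some nonzero $z\in Z$ has $|z|_{\perp}=0$ and $Gz=0$. Move from $q$ along $z$ until a coordinate $i\in S$ first reaches zero. No gap has changed and no new link is used, so we arrive at an equilibrium which shows that $g\in B_{i}$, a contradiction. Thus $|z|_{\perp}^{2}+\|Gz\|^{2}$ has a positive minimum $\rho$ on the unit sphere of $Z$.

Let $p\in\Delta$ and $z=p-q$, so that $|z|_{\perp}=|p|_{\perp}\leq P$. Since $-\log$ is strongly convex on the bounded range of each $s_{\alpha}$, there is $\kappa>0$, independent of $p$, such that
\begin{align*}
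\Phi(p)-\Phi(q)&\geq\langle\nabla\Phi(q),z\rangle+\kappa\|Gz\|^{2}\\
&\geq(m/P)|z|_{\perp}^{2}+\kappa\|Gz\|^{2},
\end{align*}
where the second line uses \eqref{eq:gap}. This proves \eqref{eq:growth} with $r=\rho\min\{m/P,\kappa\}$, and \eqref{eq:growth} implies uniqueness.
\end{IEEEproof}

\subsection{Fading Channels}

\begin{proposition}
\label{prop:ergodic}
The game $\overline\game$ has a unique equilibrium, and it satisfies \eqref{eq:growth}. If $g_{i}=\gamma_{i}\xi_{i}$ with the law of $\xi$ fixed, this equilibrium is regular for Lebesgue-almost every $\gamma\in(0,\infty)^{Q}$.
\end{proposition}

\begin{IEEEproof}
For fixed $z\neq0$ we have $Gz\neq0$ almost surely, so
\[
\langle z,\nabla^{2}\overline\Phi(p)z\rangle=\textstyle\sum_{\alpha}b_{\alpha}\ex\bigl[(Gz)_{\alpha}^{2}/s_{\alpha}(p)^{2}\bigr]>0.
\]
By compactness, $\overline\Phi$ is strongly convex on $\Delta$, which gives the first claim. For the second, repeat Step~1 with $\gamma$ in place of $g$. The unique minimizer of $\overline\Phi$ on $\{p_{i}=0\}$ does not depend on $\gamma_{i}$. At that point, $\overline v_{i}$ is a fixed positive multiple of $\gamma_{i}$, while the other marginal utilities do not depend on $\gamma_{i}$. Hence at most one value of $\gamma_{i}$ gives $q_{i}=\mu_{i}(q)=0$.
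\end{IEEEproof}

\section{Learning Dynamics and Their Convergence}
\label{sec:convergence}

The replicator dynamics associated with $v=-\nabla F$ are
\begin{equation}
\label{eq:RD}
\dot p_{k\alpha}=p_{k\alpha}\bigl(v_{k\alpha}(p)-\hat v_{k}(p)\bigr),
\end{equation}
where $\hat v_{k}(p)=P_{k}^{-1}\sum_{\beta}p_{k\beta}v_{k\beta}(p)$. For Lipschitz $v$, solutions exist for all time, stay in $\Delta$ and keep their initial support. We measure the distance to equilibrium by
\[
H(p)=\dkl(q\,\|\,p)=\textstyle\sum_{i\in S}q_{i}\log(q_{i}/p_{i}),
\]
and write $h_{0}=H(p(0))$. Pinsker's inequality \cite{CT06} states that $\|x-y\|_{1}^{2}\leq2\dkl(x\,\|\,y)$ for probability vectors $x,y$. Applied to each user, it gives
\begin{equation}
\label{eq:Pinsker}
\|p-q\|^{2}\leq2P\,H(p).
\end{equation}

\subsection{Static Channels}

The following is \cite[Thm.~3]{MBML12}, with an explicit exponent. Its proof is completed in Appendix~\ref{apx:speed}.

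\begin{theorem}
\label{thm:static}
Almost surely, $\game$ has a unique equilibrium $q$, and every orbit of \eqref{eq:RD} with $h_{0}<\infty$ satisfies, for all $t\geq0$,
\begin{equation}
\label{eq:rate}
H(p(t))\leq h_{0}e^{-ct},\qquad
c=\Bigl(\frac{1}{m}+\frac{q_{0}+h_{0}}{rq_{0}^{2}}\Bigr)^{-1},
\end{equation}
where $m,r>0$ are the regularity constants of $q$. In particular, every interior orbit converges to $q$, and stays within distance $\eps$ of it after time $\mathcal{O}(\log(1/\eps))$.
\end{theorem}

\begin{remark}
\label{rem:threshold}
Uniqueness alone does not give this rate. Take one user and two channels, with $P=b_{\alpha}=\sigma_{\alpha}=1$ and $g=(1,\frac12)$. The potential is strongly convex and its minimizer is $q=(1,0)$, where the unused link has zero gap. For $p=(1-x,x)$ with $0<x<1$,
\[
\dot x=-\frac{2x^{2}(1-x)}{4-x^{2}}\geq-x^{2},
\]
so $H(p(t))\geq x(t)\geq1/(t+1/x(0))$.
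\end{remark}

\subsection{Fading Channels}

\begin{theorem}
\label{thm:ergodic}
With $\overline v$ in place of $v$, every interior orbit of \eqref{eq:RD} converges to the equilibrium $q$ of $\overline\game$. If $q$ is quasi-strict, all these orbits satisfy \eqref{eq:rate}. Otherwise, none converges exponentially.
\end{theorem}

\begin{remark}
The first alternative is the conclusion of \cite[Thm.~5]{MBML12}, and Proposition~\ref{prop:ergodic} shows that it is the typical one. The second does occur. Take one user and two i.i.d.\ Rayleigh channels, with $P=b_{1}=b_{2}=\sigma_{1}=1$ and $\sigma_{2}^{2}=\ex[g_{2}]/\ex[g_{1}/(1+g_{1})]$. The two marginal utilities are then equal at $q=(1,0)$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Exponential convergence in the static channel game rests on two elementary facts: each gain has at most one degenerate value given the others, and the relative entropy obeys a global estimate in terms of itself. The resulting exponent depends on the gains through $m$, $r$ and $q_{0}$. Bounds on the lower tails of these quantities would turn Theorem~\ref{thm:static} into a convergence time that holds with a prescribed probability. We have not pursued this, nor revisited the separate block-fading result \cite[Thm.~4]{MBML12}.

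\appendices

\section{Convergence Speed for Star-Convex Potentials}
\label{apx:speed}

Consider any game on $\Delta$ with a potential $F$. Its marginal utilities agree with $-\nabla F$ up to one additive term per player, which cancels in \eqref{eq:RD}, so we may take $v=-\nabla F$. We assume that $F$ is $C^{2}$ up to the boundary, as is implicit in the use of its Hessian in \cite{MBML12}. (This appendix needs only a Lipschitz gradient.)

Following \cite{MBML12}, call $F$ \emph{star-convex} with respect to $q$ if $f(\theta)=F(q+\theta(p-q))$ is convex and strictly increasing on $[0,1]$ for every $p\in\Delta\setminus\{q\}$. Then $q$ is the unique minimizer of $F$. Every convex function with a unique minimizer is star-convex.

\begin{theorem}
\label{thm:general}
Let $F$ be star-convex with respect to $q$, and consider the orbits of \eqref{eq:RD} with $h_{0}<\infty$.
\begin{enumerate}
\item[(a)] All of them converge to $q$.
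\item[(b)] If $q$ is regular, all of them satisfy \eqref{eq:rate}.
\item[(c)] If $q$ is not regular, at least one of them admits no bound $H(p(t))\leq Ce^{-ct}$ with $C,c>0$.
\end{enumerate}
\end{theorem}

The proof of the rate needs one estimate.

\begin{lemma}
\label{lem:entropy}
For every $p\in\Delta$ with $H(p)<\infty$,
\begin{equation}
\label{eq:entropy}
H(p)\leq|p|_{\perp}+\frac{q_{0}+H(p)}{q_{0}^{2}}\,\|p-q\|^{2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $x>0$, let $\psi(x)=x-1-\log x\geq0$. Using $e^{u}\geq1+u$ twice, we get
\[
\frac{1}{1+\psi(x)}\geq e^{-\psi(x)}=xe^{1-x}\geq x(2-x)=1-(x-1)^{2},
\]
that is, $\psi(x)\leq(1+\psi(x))(x-1)^{2}$. Put $H_{i}=q_{i}\psi(p_{i}/q_{i})$ for $i\in S$. As $p$ and $q$ have the same total power, $H=|p|_{\perp}+\sum_{i\in S}H_{i}$. In particular $H_{i}\leq H$, so
\[
H_{i}\leq\Bigl(\frac{1}{q_{i}}+\frac{H_{i}}{q_{i}^{2}}\Bigr)(p_{i}-q_{i})^{2}
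\leq\frac{q_{0}+H}{q_{0}^{2}}(p_{i}-q_{i})^{2}.
\]
Summing over $i\in S$ gives \eqref{eq:entropy}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}(a) and (b)]
Put $L(p)=\langle\nabla F(p),p-q\rangle$. Along \eqref{eq:RD},
\[
\dot H=-\textstyle\sum_{k,\alpha}q_{k\alpha}(v_{k\alpha}-\hat v_{k})=\langle v(p),p-q\rangle=-L(p).
\]
Convexity of $f$ gives $f'(1)\geq f(1)-f(0)\geq f'(0)$, which reads
\begin{equation}
\label{eq:star}
L(p)\geq F(p)-F(q)\geq\langle\nabla F(q),p-q\rangle.
\end{equation}
So $H$ is nonincreasing. If its limit were positive, the orbit would avoid a neighborhood of $q$. Then $F(p)-F(q)$ would stay above a positive constant, forcing $H\to-\infty$. Hence $H\to0$, and (a) follows from \eqref{eq:Pinsker}.

If $q$ is regular, \eqref{eq:star} combines with \eqref{eq:gap} and \eqref{eq:growth} to give $|p|_{\perp}\leq L/m$ and $\|p-q\|^{2}\leq L/r$. Since $H\leq h_{0}$, Lemma~\ref{lem:entropy} yields
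\[
H\leq\Bigl(\frac{1}{m}+\frac{q_{0}+h_{0}}{rq_{0}^{2}}\Bigr)L=-\frac{\dot H}{c}.
\]
Thus $e^{ct}H(p(t))$ is nonincreasing, which is (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
By Theorem~\ref{thm:regular}, the convex function $\Phi$ almost surely has a unique, regular minimizer. Theorem~\ref{thm:general}(b) gives \eqref{eq:rate}. By \eqref{eq:Pinsker}, $\|p(t)-q\|\leq\eps$ once $t\geq c^{-1}\log(2Ph_{0}/\eps^{2})$.
\end{IEEEproof}

\begin{remark}
The order $1/h_{0}$ of our exponent for large $h_{0}$ cannot be improved. Differentiating any bound $H(p(t))\leq h_{0}e^{-ct}$ at $t=0$ gives $ch_{0}\leq\max_{\Delta}L$.
\end{remark}

\begin{remark}
\label{rem:quartic}
The statement of \cite[Thm.~6]{MBML12} omits regularity. Remark~\ref{rem:threshold} is a counterexample with a zero gap. For one without quadratic growth, take a single player with $p=(\frac12-y,\frac12+y)$ and $F=y^{4}$. Then $\dot y=-(1-4y^{2})y^{3}$, so $y(t)^{2}\geq1/(2t+y(0)^{-2})$ whenever $y(0)\neq0$.
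\end{remark}

\section{Necessity of Regularity}
\label{apx:necessity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}(c)]
\emph{Case 1: $q$ is not quasi-strict.}
Let $i=(k,\alpha)$ have $q_{i}=\mu_{i}(q)=0$. The Lipschitz function $v_{i}-\hat v_{k}$ vanishes at $q$, so $\frac{d}{dt}\log p_{i}=\mathcal{O}(\|p-q\|)$ along any interior orbit. By part (a), $\log p_{i}\to-\infty$. Hence $\int_{0}^{\infty}\|p(t)-q\|\,dt=\infty$. In view of \eqref{eq:Pinsker}, no interior orbit converges exponentially, either in norm or in divergence.

\emph{Case 2: $q$ is quasi-strict, but \eqref{eq:growth} fails for every $r>0$.}
Let $M=\nabla^{2}F(q)$ and $W=\{z\in Z:|z|_{\perp}=0\}$. A neighborhood of $q$ in $q+W$ lies in $\Delta$. Therefore $\nabla F(q)$ is orthogonal to $W$, and $M$ defines a positive semidefinite form on $W$. Let $N\subseteq W$ be the null space of this form.

We first show that $N\neq\{0\}$. Choose $z_{n}\neq0$ with $q+z_{n}\in\Delta$ and $F(q+z_{n})-F(q)=o(\|z_{n}\|^{2})$. Since $q$ is the unique minimizer, $z_{n}\to0$, and we may assume that $z_{n}/\|z_{n}\|\to w$. By \eqref{eq:gap} and \eqref{eq:star}, $|z_{n}|_{\perp}=o(\|z_{n}\|^{2})$, so $w\in W$. Taylor's formula at $q$, whose linear term is nonnegative, gives $\langle w,Mw\rangle\leq0$. Thus $w\in N$.

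Equip $W$ with the inner product $\sum_{i\in S}y_{i}z_{i}/q_{i}$ and its norm $\|\cdot\|_{q}$. For an orthonormal basis $w^{1},\dots,w^{d}$ of $N$, set
\[
\ell_{j}(p)=\sum_{i\in S}w_{i}^{j}\log\frac{p_{i}}{q_{i}},\qquad U=\sum_{j=1}^{d}\ell_{j}^{2}.
\]
Let $p=q+z$ with $z\in W$, and split $z=z_{N}+z'$ orthogonally, with $z_{N}\in N$. As $z\to0$,
\begin{align*}
2H&=\|z_{N}\|_{q}^{2}+\|z'\|_{q}^{2}+o(\|z\|^{2}),\\
U&=\|z_{N}\|_{q}^{2}+o(\|z\|^{2}),\\
L&=\langle z',Mz'\rangle+o(\|z\|^{2}),\\
\dot\ell_{j}&=-\langle w^{j},\nabla F(p)\rangle=o(\|z\|).
\end{align*}
The form $M$ is positive definite on the orthogonal complement of $N$ in $W$. So, for some $\lambda>0$ and for $p\in q+W$ near $q$,
\begin{equation}
\label{eq:cone}
U\leq3H,\quad\dot U=o(H),\quad L\geq\lambda(2H-U)-o(H).
\end{equation}

Start the orbit at $q+\delta w^{1}$ with $\delta>0$ small, so that $U>H$ initially. The orbit stays in $q+W$, remains within $\mathcal{O}(\delta)$ of $q$ by \eqref{eq:Pinsker}, and never reaches the rest point $q$. At a first time with $U=H$, \eqref{eq:cone} would give
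\[
\tfrac{d}{dt}(U-H)=\dot U+L\geq\lambda H-o(H)>0,
\]
which is impossible because $U-H$ was positive until then. Hence $U>H$ for all time. Since $p(t)\to q$, it follows that $\dot U/U\to0$, so $\log U(p(t))=o(t)$. As $H\geq U/3$, the divergence does not decay exponentially.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ergodic}]
By Proposition~\ref{prop:ergodic}, $\overline\Phi$ is star-convex and satisfies \eqref{eq:growth}. The three claims follow from Theorem~\ref{thm:general}(a), Theorem~\ref{thm:general}(b) and Case~1 above, respectively.
\end{IEEEproof}

\end{document}
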